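# Sharp asymptotics for $L^1$ penalization of infeasible dose constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnard and Clason replaced infeasible dose constraints by an $L^1$ penalty and showed that, as the penalty parameter $\beta$ tends to infinity, a subsequence of the optimal controls converges to a control of least violation. For their model equation, the heat equation, we determine the speed of this convergence without source or measure conditions. The limit is unique and bang-bang. In $L^1$, the controls converge at the rate $(\log\beta)^{-1}$ and the doses at the rate $(\log\beta)^{-2}$, and neither rate can be improved. The error concentrates in a layer at the final time. For generic dose levels, the thickness of this layer is given by the squared distance to the support of the multiplier, which leads to explicit leading constants.

## 1 Introduction

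In radiotherapy, the accumulated dose should exceed a level $U$ on a target region $\omega_T$ and stay below a level $L<U$ on a risk region $\omega_R$. When the two regions touch, no continuous dose meets both demands. Barnard and Clason [5] therefore penalize the violation.

In their model problem, the state $y=Su$ solves
$$
y_t-\kappa\Delta y=\chi_{\omega_C}u\ \text{ in }Q=(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,
$$
and the dose is $Du=\int_0^Ty\,dt$. With $Q_C=(0,T)\times\omega_C$ and $V_{\rm ad}=\{u\in L^2(Q_C):U_{\min}\le u\le U_{\max}\}$, the penalized problem is
$$
\min_{u\in V_{\rm ad}}J(u)+\beta\Phi(u),\tag{$\mathcal P_\beta$}
$$
where
$$
J(u)=\frac12\|u\|_{L^2(Q_C)}^2+\frac\alpha2\|Su-z\|^2_{L^2(Q)},\qquad
\Phi(u)=\int_{\omega_T}(U-Du)^+dx+c\int_{\omega_R}(Du-L)^+dx .
$$
The limit theorem of [5, Section 2], formulated for completely continuous affine $S$, states that a subsequence of the minimizers $u_\beta$ converges strongly to a solution $\bar u$ of
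$$
m:=\min_{u\in V_{\rm ad}}\Phi(u).\tag{$\mathcal P_\infty$}
$$
It gives no rate.

We make this theorem quantitative in the infeasible case $m>0$, which is the case that motivates the penalty. Theorem 4.2 shows that
$$
\|u_\beta-\bar u\|_{L^1}\le\frac C{\log\beta},\qquad
\|Du_\beta-D\bar u\|_{L^1}\le\frac C{(\log\beta)^2},\qquad
\Phi(u_\beta)-m\le\frac C{\beta\log\beta}.
$$
It also identifies the error. Let $d$ be the distance within $\Omega$ to the support of a multiplier of $(\mathcal P_\infty)$. Under a complementarity property that holds for generic continuous levels, $u_\beta$ is to leading order the cheapest admissible control in the layer $T-t<d(x)^2/(4\kappa\log\beta)$, and is $\bar u$ outside it. If $U_{\min}=-U_{\max}$, for instance, this gives
$$
\lim_{\beta\to\infty}\log\beta\,\|u_\beta-\bar u\|_{L^q(Q_C)}^q=\frac{U_{\max}^q}{4\kappa}\int_{\omega_C}d(x)^2\,dx\qquad(1\le q<\infty).
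$$

Several lines of earlier work bear on this. Convergence of the whole family, without a rate, is a classical selection principle [4]. Convergence of augmented Lagrangian methods to points of least violation is studied in [2, 10]. Algebraic rates for quadratic penalization of a feasible terminal constraint are given in [16].

The closest results concern Tikhonov regularization of bang-bang tracking problems. D. and G. Wachsmuth [20] and von Daniels [11] prove algebraic rates under a measure condition $|\{|\bar p|\le\varepsilon\}|\le C\varepsilon^\theta$ on the adjoint state, possibly combined with a source condition. For time-optimal control, Bonifacius, Pieper and Vexler [7] allow a general modulus in place of $C\varepsilon^\theta$, but do not determine it. We borrow from these works the passage from sublevel sets to errors. For $(\mathcal P_\infty)$ we compute the measure of the sublevel sets asymptotically, and find that the measure condition fails for every $\theta>0$ whenever $\omega_C\not\subset\overline{\omega_T\cup\omega_R}$.

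The computation uses a form of Varadhan's formula [19] for data that change sign; see [6] for related formulas with nonconstant boundary data. It combines classical tools: the half-plane asymptotics of Ahlfors and Heins [1], harmonic extension as in [17], Kannai's transmutation [15], and Holmgren's theorem. Analyticity was used to obtain bang-bang properties in, e.g., [3].

Section 2 collects the optimality conditions. Section 3 studies the set where the adjoint state is small. The main theorem is proved in Section 4, and Section 5 gives examples in which its rates are attained.

## 2 Limit problem and optimality conditions

Let $\Omega\subset\mathbb R^n$ be bounded, open and connected. Let $\omega_T,\omega_R,\omega_C\subset\Omega$ be nonempty and open, with $\omega_T\cap\omega_R=\emptyset$. We fix $\kappa,T,c>0$, $\alpha\ge0$, real numbers $U_{\min}<U_{\max}$, $y_0\in L^2(\Omega)$ and $z\in L^2(Q)$. The levels $U,L$ may be any elements of the space $C_b(\Omega)$ of bounded continuous functions. Functions on subsets of $\Omega$ are extended by zero. Constants $C$ may depend on the data but not on $\beta$. The following is assumed throughout.

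**Assumption 2.1.** $\Omega$ is of class $C^{1,1}$, or $\Omega$ is a product of intervals, or $\overline{\omega_C}\subset\Omega$.

Let $A=-\kappa\Delta$ with Dirichlet conditions. The semigroup $e^{-sA}$ preserves positivity and is contractive on every $L^q(\Omega)$. It is strongly continuous for $q<\infty$, and $\|e^{-sA}\|_{L^q\to L^\infty}\le Cs^{-n/(2q)}$; see [12].

Put $P(s)=\int_0^se^{-rA}dr$. The linear part $K$ of $D$ and its adjoint are
$$
Ku=\int_0^TP(T-t)u(t)\,dt,\qquad (K^*f)(t)=(P(T-t)f)|_{\omega_C}.
$$
The semigroup bounds give
$$
\|Ku\|_{L^1(\Omega)}\le\int_{Q_C}(T-t)|u|,\qquad\|Ku\|_{L^\infty(\Omega)}\le C\|u\|_{L^{n+1}(Q_C)}.\tag{2.1}
$$
Moreover, $J'(u)=u+\alpha\tilde p(u)$, where $\tilde p(u)(t)$ is the restriction to $\omega_C$ of $\int_t^Te^{-(r-t)A}(Su-z)(r)\,dr$. By the Cauchy–Schwarz inequality,
$$
\|\tilde p(u)(t)\|_{L^2(\omega_C)}\le C\sqrt{T-t}\qquad(u\in V_{\rm ad}).\tag{2.2}
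$$

Let $\mathcal M(u)$ be the set of $\mu\in L^\infty(\Omega)$ that vanish outside $\omega_T\cup\omega_R$ and satisfy almost everywhere
$$
\mu\in\begin{cases}\{-1\}&Du<U\\ [-1,0]&Du=U\\ \{0\}&Du>U\end{cases}\ \text{ on }\omega_T,\qquad
\mu\in\begin{cases}\{0\}&Du<L\\ [0,c]&Du=L\\ \{c\}&Du>L\end{cases}\ \text{ on }\omega_R .
$$
As in [5, Section 2], the direct method shows that $(\mathcal P_\infty)$ has a solution and that $(\mathcal P_\beta)$ has a unique solution. The chain rule of convex analysis gives $\partial\Phi(u)=K^*\mathcal M(u)$. By the sum rule,
$$
u_\beta=\operatorname{proj}_{[U_{\min},U_{\max}]}\bigl(-\alpha\tilde p(u_\beta)-\beta K^*\mu_\beta\bigr)\quad\text{for some }\mu_\beta\in\mathcal M(u_\beta).\tag{2.3}
$$
Likewise, $\bar u\in V_{\rm ad}$ solves $(\mathcal P_\infty)$ if and only if there is a *multiplier* $\bar\mu\in\mathcal M(\bar u)$ such that $\bar p=K^*\bar\mu$ satisfies
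$$
\bar u=U_{\min}\ \text{ where }\bar p>0,\qquad\bar u=U_{\max}\ \text{ where }\bar p<0.\tag{2.4}
$$

We recall the classical qualitative result [4]. Its proof applies to any bounded affine $S$ and includes the case $m=0$.

**Proposition 2.2.** As $\beta\to\infty$, $u_\beta$ converges in $L^2(Q_C)$ to the minimizer $u^\dagger$ of $J$ among the solutions of $(\mathcal P_\infty)$.

*Proof.* Optimality gives
$$
J(u_\beta)+\beta(\Phi(u_\beta)-m)\le J(u^\dagger).\tag{2.5}
$$
Every weak accumulation point $u$ therefore has $\Phi(u)=m$ and $J(u)\le J(u^\dagger)$. Hence $u_\beta\rightharpoonup u^\dagger$. Strong convexity and (2.5) yield $\frac12\|u_\beta-u^\dagger\|^2\le-(J'(u^\dagger),u_\beta-u^\dagger)\to0$. ∎

## 3 Small values of the adjoint state

For measurable $E\subset\Omega$, let $\operatorname{supp}E$ be the set of points of $\Omega$ all of whose neighborhoods meet $E$ in positive measure. Let $d_E(x)$ be the infimum of the lengths of polygonal paths in $\Omega$ from $x$ to $\operatorname{supp}E$. If $|E|=0$, then $d_E=\infty$. Otherwise $d_E$ is locally Lipschitz, $|\nabla d_E|\le1$, and $d_E=0$ a.e. on $E$.

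### 3.1 Auxiliary estimates

The first estimate is the Davies–Gaffney inequality, with its usual proof.

**Lemma 3.1.** If $f\in L^2(\Omega)$ vanishes outside $E$, then for $s,R>0$,
$$
\|P(s)f\|_{L^2(\{d_E\ge R\})}\le s\,e^{-R^2/(4\kappa s)}\|f\|_{L^2}.
$$

*Proof.* Let $\psi=\min(d_E,R)$, $v(s)=e^{-sA}f$ and $\xi>0$. Testing the heat equation with $e^{2\xi\psi}v$ gives
$$
\frac d{ds}\|e^{\xi\psi}v\|_{L^2}^2\le2\kappa\xi^2\|e^{\xi\psi}v\|_{L^2}^2.
$$
Thus $\|v(s)\|_{L^2(\{d_E\ge R\})}\le e^{\kappa\xi^2s-\xi R}\|f\|_{L^2}$. Choose $\xi=R/(2\kappa s)$ and integrate in $s$. ∎

The next lemma is the only place where Assumption 2.1 enters.

**Lemma 3.2.** If $\varphi$ is an eigenfunction of $A$, then $\varphi\ne0$ a.e. in $\Omega$, and $\log^+(1/|\varphi|)\in L^q(\omega_C)$ for all $q<\infty$.

*Proof.* The first claim holds because $\varphi$ is real analytic and $\Omega$ is connected.

For the second we use a consequence of the Remez inequality of Logunov and Malinnikova [18, Lemma 4.2 and Remark 4.3]. Let $W$ solve $\operatorname{div}(B\nabla W)=0$, with $B$ symmetric, Lipschitz and uniformly elliptic, and suppose that $W$ vanishes on no open set. Then every interior point has a neighborhood in which $|\{|W|<\varepsilon\}|\le C\varepsilon^\theta$, for some $C,\theta>0$ depending on $W$.

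Let $A\varphi=\Lambda\varphi$. We apply this to $W(x,\tau)=\varphi(x)e^{\tau\sqrt{\Lambda/\kappa}}$ near the points of $\overline{\omega_C}\times\{0\}$. The function $W$ is harmonic in $\Omega\times\mathbb R$, which covers interior points. For a product of intervals, it extends harmonically by odd reflections. For a $C^{1,1}$ domain, Burq and Moyano [9, Section 3] show that the odd extension of $\varphi$ is an eigenfunction on the double of $\Omega$, a closed $W^{2,\infty}$ manifold with Lipschitz metric and density. In its charts, $W$ solves an equation of the required form.

A finite covering now gives $|\{x\in\omega_C:|\varphi(x)|<\varepsilon\}|\le C\varepsilon^\theta$ for some $\theta>0$, and the claim follows. ∎

The third lemma is an integral version of the asymptotics in [1]. Its explicit bound will allow us to integrate over $x$. Write $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$.

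**Lemma 3.3.** Let $F\not\equiv0$ be holomorphic on $\mathbb H$ with $|F|\le1$. Set
$$
G_\lambda(\sigma)=-\lambda^{-1}\log|F(\sigma/\lambda)|,\qquad N=\inf_{s\ge1}\bigl(-s\log|F(s)|\bigr).
$$
There is $a\ge0$ such that $|F(s)|\le e^{-a\operatorname{Re}(1/s)}$ on $\mathbb H$ and, for every $\sigma_0>0$ and $\lambda>\sigma_0/T$,
$$
\|G_\lambda\|_{L^4(\sigma_0,\lambda T)}\le C_TN\sigma_0^{-3/4},\qquad
\lim_{\lambda\to\infty}\|G_\lambda-a/\sigma\|_{L^4(\sigma_0,\lambda T)}=0 .\tag{3.1}
$$
The constant $C_T$ depends only on $T$.

*Proof.* By the canonical factorization [13, Chapter II], $-\log|F|$ is the sum of three nonnegative terms: the Green potential of the zeros, a multiple of $\operatorname{Re}s$, and the Poisson integral of a positive measure on $i\mathbb R$. The atom of this measure at $0$ contributes $a\operatorname{Re}(1/s)$. This defines $a$ and gives the pointwise bound.

For real $s>0$, the representation reads
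$$
-\log|F(s)|=\frac as+\int k(s)\,d\nu(k),
$$
where $\nu$ is a positive measure on the family of kernels
$$
k_\infty(s)=s,\qquad k_y(s)=\frac{(1+y^2)s}{s^2+y^2},\qquad
k_w(s)=\frac{1+|w|^2}{\operatorname{Re}w}\log\left|\frac{s+\bar w}{s-w}\right|,
$$
indexed by boundary points $iy\ne0$ and by points $w\in\mathbb H$. Since $|s+\bar w|^2-|s-w|^2=4s\operatorname{Re}w$,
$$
\frac{s\operatorname{Re}w}{s^2+|w|^2}\le\log\left|\frac{s+\bar w}{s-w}\right|\le\frac{2s\operatorname{Re}w}{|s-w|^2}.\tag{3.2}
$$
Hence every kernel satisfies $k(s)\ge1/s$ for $s\ge1$, and so $a+\int d\nu\le N<\infty$.

We claim that, uniformly over all kernels,
$$
\|k\|_{L^4(\delta,T)}\le C_T\delta^{-3/4}\qquad(0<\delta<T).\tag{3.3}
$$
This is clear for $k_\infty$ and $k_y$, which are at most $C_T/s$ on $(0,T)$. For $k_w$, let $\rho=|w|$.

- If $s\notin[\rho/2,2\rho]$ or $\operatorname{Re}w\le\rho/2$, then $|s-w|^2\ge(s^2+\rho^2)/5$. By (3.2), again $k_w(s)\le C_T/s$.
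- The remaining case occurs for some $s\in(\delta,T)$ only if $\delta/2\le\rho\le2T$. There $k_w(s)\le C_T\rho^{-1}\log(3\rho/|s-\rho|)$. The norm of this bound in $L^4(\rho/2,2\rho)$ is at most $C_T\rho^{-3/4}$.

This proves (3.3).

Now
$$
\|\lambda^{-1}k(\cdot/\lambda)\|_{L^4(\sigma_0,\lambda T)}=\lambda^{-3/4}\|k\|_{L^4(\sigma_0/\lambda,T)}.
$$
By (3.3), this is at most $C_T\sigma_0^{-3/4}$. For each fixed kernel it tends to zero, because $k\in L^4(0,T)$. Minkowski's inequality and dominated convergence with respect to $\nu$ give (3.1). ∎

### 3.2 Asymptotics of the sublevel sets

We measure rescaled quantities in the space
$$
X=L^1\bigl((0,\infty)\times\omega_C;\,(1+\sigma)\,d\sigma\,dx\bigr).
$$

**Proposition 3.4.** Let $f\in L^\infty(\Omega)\setminus\{0\}$, $p(s)=P(s)f$, and $d=d_{\{f\ne0\}}$.

(a) We have $p\ne0$ a.e. For every $\sigma_1>0$, as $\lambda\to\infty$,
$$
-\frac1\lambda\log|p(\sigma/\lambda,x)|\to\frac{d(x)^2}{4\kappa\sigma}\quad\text{in measure on }(0,\sigma_1)\times\Omega .
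$$

(b) Let $\theta_\lambda\to1$, and let $Z_\lambda=\{(\sigma,x)\in(0,\lambda T)\times\omega_C:|p(\sigma/\lambda,x)|\le e^{-\theta_\lambda\lambda}\}$. Then $\chi_{\{4\kappa\sigma<d^2\}}\in X$, and $\chi_{Z_\lambda}\to\chi_{\{4\kappa\sigma<d^2\}}$ in $X$.

*Proof.* **Step 1: a bounded holomorphic function for almost every $x$.** By spectral calculus and interior elliptic regularity, $v(s,x)=(e^{-sA}f)(x)$ is smooth in $x$ and holomorphic in $s\in\mathbb H$. It is bounded on $(0,\infty)\times\Omega$, and on $\{\operatorname{Re}s\ge\xi\}\times\Omega$ for each $\xi>0$. Therefore
$$
p(s,x)=\int_0^1v(r,x)\,dr+\int_1^sv(\zeta,x)\,d\zeta
$$
is a holomorphic extension of $p(\cdot,x)$, and $\Psi(s,x)=p(s,x)/(1+s)$ is bounded for $\operatorname{Re}s\ge\xi$.

Both $v(s)$ and $p(s)=A^{-1}(I-e^{-sA})f$ are bounded in $L^2(\Omega)$, uniformly on $\mathbb H$. The embedding $H^1(\mathbb R)\subset L^\infty(\mathbb R)$ thus gives
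$$
\int_\Omega\sup_{y\in\mathbb R}|\Psi(\xi+iy,x)|^2dx\le\int_\Omega\int_{\mathbb R}\bigl(|\Psi|^2+|\partial_s\Psi|^2\bigr)(\xi+iy,x)\,dy\,dx\le C,
$$
with $C$ independent of $\xi$. By the Phragmén–Lindelöf principle, the supremum over the line equals the supremum over $\{\operatorname{Re}s\ge\xi\}$. Monotone convergence as $\xi\to0$ yields
$$
M(x):=1+\sup_{s\in\mathbb H}|\Psi(s,x)|\in L^2(\Omega).
$$
For a.e. $x$, the function $F_x=\Psi(\cdot,x)/M(x)$ is thus well defined, and $|F_x|\le1$.

**Step 2: a lower bound at one point.** Since $P(1)$ is injective, there is a smallest eigenvalue $\Lambda$ for which the eigenprojection $\varphi$ of $P(1)f$ is nonzero. Let $\Lambda'>\Lambda$ be the next eigenvalue. From $p(s+1)-p(s)=e^{-sA}P(1)f$ and the $L^2\to L^\infty$ bound for $e^{-A}$, we obtain
$$
|p(s+1,x)-p(s,x)-e^{-\Lambda s}\varphi(x)|\le Ce^{-\Lambda's}\qquad(s\ge1).
$$
Put $\ell(x)=1+\log^+(1/|\varphi(x)|)$ and $s_x=C_1\ell(x)$. If $C_1\ge1$ is large enough, independently of $x$, then the right-hand side at $s=s_x$ is at most $\frac12e^{-\Lambda s_x}|\varphi(x)|$. Hence
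$$
\max\{|p(s_x,x)|,|p(s_x+1,x)|\}\ge\tfrac14e^{-\Lambda s_x-\ell(x)} .
$$
So $F_x\not\equiv0$ for a.e. $x$, and in particular $p\neq0$ a.e. The number $N(x)$ associated with $F_x$ in Lemma 3.3 satisfies
$$
N(x)\le\tilde N(x):=C\,\ell(x)\bigl(\ell(x)+\log M(x)\bigr).\tag{3.4}
$$
By Lemma 3.2 and Step 1, $\tilde N\in L^4(\omega_C)$.

Let $a(x)$ be the number given by Lemma 3.3. That lemma implies $a(x)=\inf_{s>0}(-s\log|F_x(s)|)$, so $a$ is measurable. By (3.1) and Fubini's theorem,
$$
-\lambda^{-1}\log|p(\sigma/\lambda,x)|\to a(x)/\sigma\quad\text{in measure on }(0,\sigma_1)\times\Omega.\tag{3.5}
$$
For (a), it remains to show that $4\kappa a=d^2$ a.e.

**Step 3: $4\kappa a\ge d^2$.** Let $R,\eta>0$. By Lemma 3.1 and Chebyshev's inequality, the subset of $(1,2)\times\{d\ge R\}$ on which
$$
|p(\sigma/\lambda,x)|>\exp\bigl(\eta\lambda-\lambda R^2/(4\kappa\sigma)\bigr)
$$
has measure $O(e^{-2\eta\lambda})$. As $\eta$ is arbitrary, (3.5) gives $4\kappa a\ge R^2$ a.e. on $\{d\ge R\}$. Now let $R$ range over the positive rationals.

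**Step 4: from a set of positive measure to a ball.** Suppose that $4\kappa a>d^2$ on a set of positive measure. Then there are $R,M_0>0$ and $a_1>R^2/(4\kappa)$ such that
$$
E=\{d<R,\ a\ge a_1,\ M\le M_0\}
$$
has positive measure. Let $x_0\in E$ be a density point of $E$, and write $B_r=B(x_0,r)$. We show that, for some $r>0$,
$$
\sup_{B_r}|v(s,\cdot)|\le Ce^{-R^2/(4\kappa s)}\qquad(0<s\le\tfrac12).\tag{3.6}
$$

On the disc $|\zeta-s|\le s^2$ we have $\operatorname{Re}(1/\zeta)\ge1/s-2$. The pointwise bound of Lemma 3.3 and Cauchy's estimate for $v=\partial_sp$ therefore give
$$
|v(s,x)|\le Cs^{-2}e^{-a_1/s}\qquad(x\in E).\tag{3.7}
$$

The function $W(\cdot,\tau)=\cosh(\tau\sqrt{A/\kappa})\,v(s)$ is harmonic in $\Omega\times\mathbb R$. By spectral calculus, $\|W(\cdot,\tau)\|_{L^2}\le e^{\tau^2/(4\kappa s)}\|f\|_{L^2}$. Let $\Pi_k$ be the Taylor polynomial of degree $k$ of $v(s,\cdot)=W(\cdot,0)$ at $x_0$. The interior derivative estimates for harmonic functions provide $b,\rho,C>0$, independent of $s$, $k$ and $r$, such that $B_\rho\subset\Omega$ and
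$$
\sup_{B_r}|v(s,\cdot)-\Pi_k|\le Ce^{b/s}(r/\rho)^k\qquad(0<r<\rho).
$$
With $k=\lceil(a_1+b)/(s\log(\rho/r))\rceil$, the right-hand side is at most $Ce^{-a_1/s}$.

The Brudnyi–Ganzburg inequality [8] states that
$$
\sup_B|\Pi|\le(4n|B|/|E'|)^k\sup_{E'}|\Pi|
$$
for a convex body $B\subset\mathbb R^n$, a subset $E'\subset B$ of positive measure, and a polynomial $\Pi$ of degree at most $k$. For small $r$ we have $|E\cap B_r|\ge|B_r|/2$. Applying the inequality to $\Pi_k$ and using (3.7), we find
$$
\sup_{B_r}|v(s,\cdot)|\le C(8n)^ks^{-2}e^{-a_1/s}
\le Cs^{-2}\exp\left(-\frac1s\Bigl[a_1-\frac{(a_1+b)\log(8n)}{\log(\rho/r)}\Bigr]\right).
$$
For small $r$ the bracket exceeds $R^2/(4\kappa)$. This proves (3.6).

**Step 5: unique continuation.** The function $w(\tau)=\cos(\tau\sqrt{A/\kappa})f$ is even, bounded and continuous with values in $L^2(\Omega)$. It solves $w_{\tau\tau}=\Delta w$ in distributions. Spectral calculus gives the transmutation formula
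$$
v(s)=(\pi\kappa s)^{-1/2}\int_0^\infty e^{-\tau^2/(4\kappa s)}w(\tau)\,d\tau .
$$
Let $\psi\in C_c^\infty(B_r)$ and $g(\tau)=(w(\tau),\psi)$. By (3.6), $\int_0^\infty e^{-\zeta\tau^2}g(\tau)\,d\tau=O(e^{-\zeta R^2})$ as $\zeta\to+\infty$. The integral over $(R,\infty)$ obeys the same bound. Hence
$$
H(\zeta)=\int_0^Re^{\zeta(R^2-\tau^2)}g(\tau)\,d\tau
$$
is bounded on the positive real axis. It is also entire, of exponential type, and bounded for $\operatorname{Re}\zeta\le0$. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $H$ is bounded, hence constant. Letting $\zeta\to-\infty$ gives $H=0$, and so $g=0$ on $[0,R]$. Thus $w=0$ on $(-R,R)\times B_r$.

We use Holmgren's theorem in the following form [14, Theorem 8.6.8]. Let $O_1\subset O_2$ be open and convex, and suppose that every characteristic hyperplane of a constant coefficient equation that meets $O_2$ also meets $O_1$. Then a distributional solution in $O_2$ that vanishes in $O_1$ vanishes in $O_2$.

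Since $d(x_0)<R$, there is a polygonal path $x_0,x_1,\dots,x_l$ in $\Omega$, of length less than $R$, that ends in $\operatorname{supp}\{f\ne0\}$. Let $\varrho$ be its distance from $\partial\Omega$. We may assume that all its segments are shorter than $\varrho$. Let $R_j$ be $R$ minus the length of the path up to $x_j$.

We claim that $w$ vanishes near $[-R',R']\times\{x_j\}$ for every $0<R'<R_j$. This holds for $j=0$. If it holds for $j$, take
$$
O_2=\{(\tau,x):|\tau|+|x-x_j|<R',\ |x-x_j|<\varrho\},\qquad O_1=O_2\cap\{|x-x_j|<\varepsilon\},
$$
with $\varepsilon$ so small that $w=0$ on $O_1$. A characteristic hyperplane has the form $\tau=\tau_0+\omega\cdot(x-x_j)$ with $|\omega|=1$. If it meets $O_2$, then $|\tau_0|<R'$, so it contains the point $(\tau_0,x_j)\in O_1$. Hence $w=0$ on $O_2$. Letting $R'\uparrow R_j$ proves the claim for $j+1$.

Since $R_l>0$, the function $f=w(0)$ vanishes near $x_l$. This is a contradiction, and (a) is proved.

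**Step 6: proof of (b).** The graph $\{4\kappa\sigma=d^2\}$ is a null set. So (a) gives convergence of the indicators in $L^1((0,\sigma_0)\times\omega_C)$ for every $\sigma_0$.

For large $\lambda$ we have $-\lambda^{-1}\log|F_x(\sigma/\lambda)|\ge\theta_\lambda\ge\frac12$ on $Z_\lambda$, because $|F_x|\le|p(\cdot,x)|$. Chebyshev's inequality, (3.1) and (3.4) give
$$
|Z_\lambda\cap\{\sigma>\sigma_0\}|\le C\sigma_0^{-3}\int_{\omega_C}\tilde N^4dx .
$$
Summing over dyadic intervals yields $\|\chi_{Z_\lambda\cap\{\sigma>\sigma_0\}}\|_X\le C\sigma_0^{-2}$ for $\sigma_0\ge1$, uniformly in large $\lambda$. By Fatou's lemma the limit satisfies the same bound. This proves (b). ∎

## 4 Convergence rates

From now on, assume $m>0$. Fix a solution $\bar u$ of $(\mathcal P_\infty)$ and any multiplier $\bar\mu$. Since $\Phi(\bar u)>0$, we have $\bar\mu\ne0$. Define
$$
d_T=d_{\{\bar\mu<0\}},\qquad d_R=d_{\{\bar\mu>0\}},\qquad d=\min(d_T,d_R),\qquad a=\frac{d^2}{4\kappa}.
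$$

**Lemma 4.1.** The solution $\bar u$ is unique and takes only the values $U_{\min}$ and $U_{\max}$. Moreover,
$$
\Phi(u)-m\ge\int_{Q_C}|\bar p|\,|u-\bar u|\qquad(u\in V_{\rm ad}),\tag{4.1}
$$
and
$$
\lim_{\varepsilon\to0}\ \log(1/\varepsilon)\,\bigl|\{(t,x)\in Q_C:|\bar p(t,x)|\le\varepsilon\}\bigr|=\int_{\omega_C}a\,dx<\infty.\tag{4.2}
$$

*Proof.* The subgradient inequality and (2.4) give (4.1). By Proposition 3.4(a), $\bar p\ne0$ a.e., so the first assertions follow from (4.1) and (2.4). Formula (4.2) follows from Proposition 3.4(b) with $\lambda=\log(1/\varepsilon)$ and $\theta_\lambda=1$. ∎

In particular, the measure condition of [11, 20] fails on $Q_C$ unless $\omega_C$ is contained in the support of $\bar\mu$.

The multipliers $\mu_\beta$ may be nonzero at points where a dose constraint is active for $\bar u$ but $\bar\mu$ vanishes. To account for this, put
$$
E_\delta=\{x\in\omega_T:D\bar u\le U+\delta\}\cup\{x\in\omega_R:D\bar u\ge L-\delta\},\qquad d_0=\sup_{\delta>0}d_{E_\delta},\qquad a_0=\frac{d_0^2}{4\kappa}.
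$$
Then
$$
\operatorname{dist}(\cdot,\omega_T\cup\omega_R)\le d_0\le d.\tag{4.3}
$$
The equality $d_0=d$ is a form of strict complementarity. Proposition 4.3 shows that it is generic.

Finally, let $u_0=\operatorname{proj}_{[U_{\min},U_{\max}]}(0)$ and
$$
h=u_0-U_{\max}\ \text{ on }\{d_T<d_R\},\qquad h=u_0-U_{\min}\ \text{ on }\{d_R<d_T\}.
$$
On $\{d_T=d_R\}$, let $h$ be one of these two numbers of least modulus.

**Theorem 4.2.** Let Assumption 2.1 hold and let $m>0$. Write $\lambda=\log\beta$, and let $1\le q<\infty$.

(i) For all $\beta\ge2$,
$$
\|u_\beta-\bar u\|^q_{L^q(Q_C)}\le\frac{C_q}\lambda,\qquad
\|Du_\beta-D\bar u\|_{L^1(\Omega)}\le\frac C{\lambda^2},\qquad
\Phi(u_\beta)-m\le\frac C{\beta\lambda}.
$$

(ii) As $\beta\to\infty$,
$$
\int_{Q_C\cap\{T-t\ge a/\lambda\}}|u_\beta-\bar u|+\int_{Q_C\cap\{T-t<a_0/\lambda\}}|u_\beta-u_0|=o(1/\lambda).
$$
All accumulation points of $\lambda\|u_\beta-\bar u\|_{L^q(Q_C)}^q$ lie between
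$$
\int_{\omega_C}a_0|h|^qdx\qquad\text{and}\qquad(U_{\max}-U_{\min})^q\int_{\omega_C}a\,dx .
$$

(iii) Suppose that $d_0=d$ a.e. in $\omega_C$, and that $d_T\ne d_R$ a.e. in $\omega_C\cap\{d>0\}$. Then
$$
\lambda\|u_\beta-\bar u\|^q_{L^q(Q_C)}\to\frac1{4\kappa}\int_{\omega_C}|h|^qd^2\,dx,\qquad
\lambda^2(Du_\beta-D\bar u)\to\frac{\chi_{\omega_C}\,h\,d^4}{32\kappa^2}\quad\text{in }L^1(\Omega).
$$
If $U_{\min}=-U_{\max}$, the first limit does not require the condition $d_T\ne d_R$.

*Proof.* Put $e=u_\beta-\bar u$. For a function $g$ on $Q_C$, write $\hat g(\sigma,x)=g(T-\sigma/\lambda,x)$ if $0<\sigma<\lambda T$, and $\hat g=0$ otherwise. Then
$$
\|\hat e\|_X=\lambda\int_{Q_C}|e|+\lambda^2\int_{Q_C}(T-t)|e|.\tag{4.4}
$$

**Step 1: outside the layer.** By (2.5) and (4.1),
$$
\beta\int_{Q_C}|\bar p||e|\le\beta(\Phi(u_\beta)-m)\le J(\bar u)-J(u_\beta)\le J(\bar u).\tag{4.5}
$$
Hence the integral of $|e|$ over $\{|\bar p|>\lambda^3/\beta\}$ is at most $J(\bar u)\lambda^{-3}$.

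Apply Proposition 3.4(b) with $f=\bar\mu$ and $\theta_\lambda=1-3\lambda^{-1}\log\lambda$, so that $e^{-\theta_\lambda\lambda}=\lambda^3/\beta$. The bound just obtained gives
$$
\|\hat e(1-\chi_{Z_\lambda})\|_X\le(\lambda+\lambda^2T)J(\bar u)\lambda^{-3}\to0 .
$$
Since $|e|\le U_{\max}-U_{\min}$ and $\chi_{Z_\lambda}\to\chi_{\{\sigma<a\}}$ in $X$, we conclude that
$$
\hat e\,\chi_{\{\sigma\ge a\}}\to0\quad\text{in }X.\tag{4.6}
$$

**Step 2: proof of (i).** Because $\chi_{\{\sigma<a\}}\in X$, the quantity (4.4) is bounded for large $\beta$. It is trivially bounded on bounded ranges of $\beta\ge2$. The first estimate follows from the uniform bound on $|e|$, and the second from (2.1). For the third, convexity and (2.2) give
$$
J(\bar u)-J(u_\beta)\le-(\bar u+\alpha\tilde p(\bar u),e)\le C\int_{Q_C}|e|+C\Bigl(\int_{Q_C}(T-t)e^2\Bigr)^{1/2}\le\frac C\lambda .
$$
Insert this into (4.5).

**Step 3: inside the layer.** Fix $\delta,\eta>0$. By (i) and (2.1), $\|Du_\beta-D\bar u\|_{L^\infty}\le\delta$ for large $\beta$. For such $\beta$, the multiplier $\mu_\beta$ vanishes outside $E_\delta$.

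For $\sigma>0$, let $O_\sigma=\{x\in\omega_C:d_{E_\delta}(x)^2\ge4\kappa(1+\eta)\sigma\}$. The projection in (2.3) is $1$-Lipschitz, and $|\mu_\beta|\le\max(1,c)$. So (2.2) and Lemma 3.1 give, for fixed $\sigma$,
$$
\|\hat u_\beta(\sigma,\cdot)-u_0\|_{L^2(O_\sigma)}\le C\sqrt{\sigma/\lambda}+C\beta\,\frac\sigma\lambda\,e^{-(1+\eta)\lambda}\to0 .
$$
As $\delta,\eta\downarrow0$, the sets $\{(\sigma,x):x\in O_\sigma\}$ increase to $\{\sigma<a_0\}$, whose indicator belongs to $X$. Since the controls are uniformly bounded, it follows that
$$
(\hat u_\beta-u_0)\chi_{\{\sigma<a_0\}}\to0\quad\text{in }X.\tag{4.7}
$$

**Step 4: the limit control inside the layer.** Write $\bar\mu=\mu_R-\mu_T$ with $\mu_R=\max(\bar\mu,0)$ and $\mu_T=\max(-\bar\mu,0)$. Then $P(s)\bar\mu$ is the difference of the nonnegative functions $P(s)\mu_R$ and $P(s)\mu_T$. Apply Proposition 3.4(a) to each of $\mu_R,\mu_T$ that is nonzero. On $(0,\sigma_1)\times\{d_T<d_R\}$, it gives $P(\sigma/\lambda)\mu_T>P(\sigma/\lambda)\mu_R$ outside a set whose measure tends to zero. The reverse inequality holds in the same sense where $d_R<d_T$. By (2.4),
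$$
(u_0-\hat{\bar u}-h)\,\chi_{\{\sigma<a,\ d_T\ne d_R\}}\to0\quad\text{in }X.\tag{4.8}
$$
Where $d_T=d_R$, the bang-bang property gives $|u_0-\bar u|\ge|h|$, with equality if $U_{\min}=-U_{\max}$.

**Step 5: proof of (ii) and (iii).** The first assertion of (ii) follows from (4.6) and (4.7). Next, $\lambda\|e\|_{L^q}^q=\iint|\hat e|^q\,d\sigma\,dx$. The upper bound in (ii) follows from (4.6). For the lower bound, restrict the integral to $\{\sigma<a_0\}$ and use (4.7) and Step 4.

If $a_0=a$ on $\omega_C$, then (4.6) and (4.7) show that $\hat e-(u_0-\hat{\bar u})\chi_{\{\sigma<a\}}\to0$ in $X$. With Step 4, this proves the first limit in (iii), including the case of symmetric bounds.

If also $d_T\ne d_R$ a.e. in $\omega_C\cap\{d>0\}$, then (4.8) gives $\hat e\to h\chi_{\{\sigma<a\}}$ in $X$. We have
$$
\lambda^2Ke=\int_0^\infty\lambda P(\sigma/\lambda)\,\hat e(\sigma)\,d\sigma .
$$
On $L^1(\Omega)$, the operators $\lambda P(\sigma/\lambda)$ have norm at most $\sigma$ and converge strongly to $\sigma I$. We may therefore replace $\hat e$ by its limit and apply dominated convergence. The result is $\lambda^2Ke\to\chi_{\omega_C}h\,a^2/2$ in $L^1(\Omega)$, as claimed. ∎

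We now show that the complementarity property is generic. Since $m$ depends continuously on $(U,L)\in C_b(\Omega)^2$, the set $\mathcal O$ of levels with $m>0$ is open.

**Proposition 4.3.** For all $(U,L)$ in a dense $G_\delta$ subset of $\mathcal O$, every multiplier satisfies $d_0=d$ a.e. in $\Omega$.

*Proof.* The function $d_0$ depends only on the levels and on the unique solution $\bar u$. We may therefore define
$$
I(U,L)=\int_\Omega\frac{d_0}{1+d_0}\,dx\qquad\text{on }\mathcal O.
$$

We first show that $I$ is lower semicontinuous. Let $(U_k,L_k)\to(U,L)$ in $\mathcal O$, and mark the corresponding objects by $k$. Then $\Phi_k\to\Phi$ uniformly on $V_{\rm ad}$, so $\Phi(\bar u_k)\to m$. By (4.1), $\bar u_k\to\bar u$ in measure. By (2.1), $\|D\bar u_k-D\bar u\|_{L^\infty}\to0$. For fixed $\delta$ and large $k$, we thus have $E^k_{\delta/2}\subset E_\delta$ up to a null set, and hence $d_0^k\ge d_{E_\delta}$. Letting $k\to\infty$ and then $\delta\to0$ gives $\liminf_kI(U_k,L_k)\ge I(U,L)$.

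By Baire's theorem, the continuity points of $I$ form a dense $G_\delta$ set. Let $(U,L)$ be such a point, and let $\bar\mu$ be any multiplier. Put
$$
U_\varepsilon=U-\varepsilon\min(d,1),\qquad L_\varepsilon=L+\varepsilon\min(d,1).
$$
The levels change only where $d>0$. There $\bar\mu=0$ a.e., so $\bar u$ satisfies the original dose constraints, which are now relaxed. Consequently, $\bar u$ and $\bar\mu$ satisfy the optimality conditions for the new levels, and $m$ is unchanged.

For $\delta<\varepsilon$, the new set $E_\delta$ is contained in $\{d\le\delta/\varepsilon\}$ up to a null set. Its distance function is thus at least $d-\delta/\varepsilon$. Hence $I(U_\varepsilon,L_\varepsilon)\ge\int_\Omega d/(1+d)\,dx$. By continuity, the same bound holds for $I(U,L)$. Since $d_0\le d$, the claim follows. ∎

## 5 Examples

**Controls of both signs.** Suppose that $U_{\min}<0<U_{\max}$ and $\omega_C\not\subset\overline{\omega_T\cup\omega_R}$. Then $|h|\ge\min(U_{\max},-U_{\min})>0$, and $\int_{\omega_C}a_0\,dx>0$ by (4.3). For *every* infeasible choice of levels, Theorem 4.2 gives
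$$
C^{-1}(\log\beta)^{-1/2}\le\|u_\beta-\bar u\|_{L^2(Q_C)}\le C(\log\beta)^{-1/2}\qquad\text{for large }\beta.
$$

**Nonnegative controls and touching regions.** Take
$$
\Omega=\omega_C=(-2,2),\quad\omega_R=(-1,0),\quad\omega_T=(0,1),\quad c=1,\quad y_0=0,\quad U_{\min}=0,\quad U_{\max}=1.
$$
The dose of $u^*=\chi_{\{x>0\}}$ is continuous and positive on $[-1,1]$. Choose constant levels with $0<L<Du^*<U$ on that interval. Then $\Phi(u^*)>0$, and $\bar\mu=\chi_{\omega_R}-\chi_{\omega_T}$ belongs to $\mathcal M(u^*)$.

The function $P(s)\bar\mu$ is odd in $x$. By the maximum principle on $(0,2)$, it is negative there. Thus (2.4) holds, and $\bar u=u^*$. Here $d_0=d=(|x|-1)^+$, while $h=-1$ for $x>0$ and $h=0$ for $x<0$. For all $\alpha$ and $z$, Theorem 4.2(iii) yields
$$
\|u_\beta-\bar u\|^q_{L^q(Q_C)}\sim\frac1{12\kappa\log\beta},\qquad
\|Du_\beta-D\bar u\|_{L^1(\Omega)}\sim\frac1{160\kappa^2(\log\beta)^2}.
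$$
So both logarithmic rates in Theorem 4.2(i) are attained.

**The test problem of Barnard and Clason.** In [5, Section 4], $\Omega=\omega_C=(-1,1)$, and the target and risk regions meet at $\pm0.2$. Doses are continuous and $L<U$, so $m>0$. Parts (i) and (ii) of Theorem 4.2 apply, and the measure condition fails by (4.2) and (4.3). We have not checked the hypotheses of part (iii) for the particular levels used there.

## 6 Conclusions

For the heat equation with infeasible dose constraints, the subsequential convergence in [5] improves to convergence at sharp logarithmic rates, with no structural assumption on the solution. The violation decreases at least like $1/(\beta\log\beta)$. The controls and doses can converge much more slowly, because shortly before the final time a control acting away from the active set has only an exponentially small effect on the penalty.

The exact constants require the additional hypotheses of Theorem 4.2(iii); without them, part (ii) gives upper and lower bounds. We do not claim that the bound on the violation is optimal, and we obtain no rate for $m=0$ or for general control-to-state operators. In particular, the transport equations used in treatment planning lack the analyticity in time on which Section 3 rests.
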